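# Random Binning for Spectral Clustering with the Laplace Kernel: The Exact Exponent 0.7230…

Claude

*Autonomous unpublished manuscript*

## Abstract

Random binning (RB) replaces the similarity matrix of $N$ points by an average over $R$ independent random grids. The method SC_RB of Wu et al. clusters with this average at a cost proportional to $NR$. In this paper, we determine how large $R$ must be for the Laplace kernel, up to logarithmic factors. The answer is $N^\rho$ for an explicit constant $\rho=0.7230\ldots$. At fixed accuracy and confidence, $\tilde O(N^\rho)$ grids approximate the similarity matrix of any dataset in relative operator norm. They also approximate the normalized Laplacian when the degrees are within a constant factor of each other. Conversely, there are datasets of dimension $O(\log^4N)$, with nearly equal degrees and a constant eigengap, on which exact spectral clustering makes no error and SC_RB with $\Theta(N^\rho/\log^2N)$ grids misclassifies half of the points with high probability. In sufficiently high dimension, independent copies of any other random partition with the same kernel obey the same operator-norm lower bound. The main tool is a sharp, dimension-free moment inequality for the largest bin of a grid.

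## 1 Introduction

Spectral clustering (SC) groups data through the bottom eigenvectors of a graph Laplacian [11]. On a fully connected similarity graph, writing down this matrix already takes quadratic time. Wu, Chen, Yen, Xu, Xia and Aggarwal [17] avoid this cost with the RB features of Rahimi and Recht [13]. Their method, SC_RB, works with a feature matrix that has $NR$ nonzeros. Its scalability therefore depends on how $R$ has to grow with $N$.

One line of work studies this question through optimization. Building on [18], Wu et al. state a convergence rate of order $1/(\kappa R)$. Here $\kappa=E[1/\nu]$, and $\nu$ is the fraction of the data in the largest bin. We find that the largest bin is indeed the deciding quantity. However, it acts through its rare large values, which $\kappa$ does not control.

A second line uses matrix concentration. The argument of Lopez-Paz et al. [10], as refined by Tropp [16, Section 6.5], approximates a similarity matrix $W$ within $\epsilon\|W\|$ using $\tilde O(\epsilon^{-2}N/\|W\|)$ samples. The closest result for RB is due to Kapralov et al. [9]. They show that $O(\epsilon^{-2}(N/\lambda)\log N)$ grids approximate $W+\lambda I$ multiplicatively, and that this is tight for that guarantee. Both upper bounds are linear in $N$ when the degrees are bounded, so they leave the total cost quadratic. The lower bound of [9] concerns a stronger guarantee than clustering needs.

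A third line supplies our techniques. Controlling a variance by three-point collision probabilities comes from hashing-based density estimation [6, 1]. Extending a two-point inequality by Minkowski's inequality is the method of Bonami and Beckner [4, 3]. Random subsets of coordinates also appear in min-entropy sampling [12] and in Samorodnitsky's inequality [14], which bounds a norm of a noisy function by the same norm of its marginals. Our inequality instead bounds the largest atom of a random marginal by a collision probability.

In this paper, we consider independent grids with all bins kept and equally weighted, as in [17]. Our contributions are as follows.

1. We bound every moment of $\nu$ of order at least 3 by a power of the average kernel value, with the best possible exponent (Theorem 1).
2. We reduce the sufficient number of grids from $\tilde O(N/\|W\|)$ to $\tilde O((N/\|W\|)^\rho)$, at fixed accuracy and confidence. For comparable degrees, the same bound holds for the objective of SC_RB (Theorem 2).
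3. We construct datasets on which SC_RB does no better than chance with $\Theta(N^\rho/\log^2N)$ grids (Theorem 3). Hence $\rho$ is optimal, and the rate stated in [17] does not hold for the output of SC_RB.
4. We extend the operator-norm lower bound to every random partition whose collision probability is the Laplace kernel, in sufficiently high dimension (Theorem 4).

## 2 Background on Spectral Clustering and Random Binning

### 2.1 Spectral clustering

Let $x_1,\dots,x_N\in\mathbb R^d$ and $k(x,y)=e^{-\|x-y\|_1}$, with the bandwidth absorbed into the data. This is the standard kernel for RB. The Gaussian kernel, which [17] also mentions, is not the collision probability of any random partition [5, 8].

Put $W_{ij}=k(x_i,x_j)$, $D_i=\sum_jW_{ij}\ge1$, $D=\operatorname{diag}(D_i)$ and $L=I-D^{-1/2}WD^{-1/2}$. With $K$ clusters, SC computes a minimizer $U^*$ of $\operatorname{tr}(U^TLU)$ over $N\times K$ matrices with orthonormal columns. It then normalizes the rows and applies $K$-means to them. We write $\|\cdot\|$ for the Euclidean and operator norms.

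### 2.2 Random binning features

A grid is drawn independently in each coordinate. A width $\omega$ is sampled with density $\omega e^{-\omega}$, and cuts are placed at spacing $\omega$ with a uniform offset. An interval of length $\ell$ is then uncut with probability $\int(\omega-\ell)_+e^{-\omega}d\omega=e^{-\ell}$. Thus $x_i$ and $x_j$ share a bin with probability $W_{ij}$. The range of three real numbers is half the sum of their pairwise distances, so
$$P(x_i,x_j,x_l\text{ share a bin})=\sqrt{W_{ij}W_{jl}W_{il}}.\tag{1}$$

Let $B_r$ be the $0/1$ matrix that records which pairs share a bin in grid $r$. SC_RB runs SC on $\hat W=\frac1R\sum_{r=1}^RB_r$. We denote its degree matrix, Laplacian and embedding by $\hat D$, $\hat L$ and $\hat U$.

## 3 Bounding the Largest Bin

For a finitely supported measure $\mu$, let $\nu(\mu)$ be the largest mass of a bin. We bound its moments in two steps. First we replace the periodic cuts by independent ones, and then we add the cuts one at a time.

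### 3.1 From periodic grids to Poisson cuts

**Lemma 1.** *For any finite family of closed intervals, the probability that at least one is uncut is no larger for RB cuts than for a rate-one Poisson process of cuts.*

*Proof.* Call the two probabilities $P_{\rm RB}$ and $P_{\rm Poi}$. We may assume that the family is nonempty and that all lengths are positive. Keeping only the minimal intervals, we list them as $I_j=[a_j,b_j]$ with both endpoints nondecreasing in $j$.

Let $r(x)$ be the least $\omega$ for which $[x,x+\omega]$ contains some $I_j$. Put
$$X_\omega=\{x:r(x)\le\omega\}=\bigcup_{j:\,|I_j|\le\omega}[b_j-\omega,a_j],\qquad G(\omega)=|X_\omega|.$$
Given the width $\omega$, an uncut interval requires a cut in $X_\omega$. This has probability at most $\min(1,G(\omega)/\omega)$. Hence, for every $t>0$,
$$P_{\rm RB}\le\int_0^tG(\omega)e^{-\omega}d\omega+(1+t)e^{-t}=\int_{X_t}e^{-r(x)}dx+e^{-t}+(t-G(t))e^{-t}.$$
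The function $G$ is continuous and vanishes near $0$. Either $G(t)=t$ for some $t>0$, or $G(t)<t$ for all $t>0$ and we let $t\to\infty$. It is therefore enough to prove
$$P_{\rm Poi}\ge e^{-t}+\int_{X_t}e^{-r(x)}dx\qquad\text{whenever }0<G(t)\le t.\tag{2}$$

Delete the intervals longer than $t$, and renumber the rest as $I_1,\dots,I_n$. This does not increase $P_{\rm Poi}$ or change the right side of (2). Whenever $b_{j+1}-a_j>t$, slide $I_{j+1},\dots,I_n$ to the left until $b_{j+1}-a_j=t$. The endpoints stay ordered. The two parts of $X_t$ are brought into contact without overlapping, so $G(t)$ and the right side of (2) are unchanged.

We claim that a slide does not increase $P_{\rm Poi}$. Let $A$ be the event that one of $I_1,\dots,I_j$ is uncut, and let $A'$ be the same event for $I_{j+1},\dots,I_n$. Their probabilities do not change. Put $H=[a_j,b_{j+1}]$. Let $\xi$ and $\xi'$ be the lengths of the uncut stretches at the left and right ends of $H$, each capped at $t$. Given the cuts in $H$, the events $A$ and $A'$ are independent. Their conditional probabilities are nonnegative, nondecreasing step functions of $\xi$ and $\xi'$, respectively. For $y,y'\in[0,t]$,
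$$P(\xi\ge y,\ \xi'\ge y')=e^{-\min(y+y',\,|H|)},$$
which does not decrease as $H$ shrinks. So $P(A\cap A')$ does not decrease, and the claim follows.

After all slides, $X_t=[b_1-t,a_n]$. The condition $G(t)\le t$ gives $a_n\le b_1$, so the intervals have a common point. At most one Poisson cell can then contain any of them. Counting this cell by its left endpoint gives $P_{\rm Poi}=\int_{-\infty}^{a_n}e^{-r(x)}dx$. For $x<b_1-t$ we have $r(x)=b_1-x$, and this range contributes $e^{-t}$. This proves (2). ∎

### 3.2 A sharp moment inequality

**Definition 1.** For $m\ge3$, let
$$\beta_m=\inf_{0<\alpha<1}\frac{1-(1-\alpha)^m}{2\alpha(1-\alpha)},\qquad\text{and let}\qquad\rho=\inf_{m\ge3}\frac{m-\beta_m}{m-1}.$$

We have $\beta_3=3/2$, and $\beta_m$ is nondecreasing. Taking $\alpha\to0$ and $\alpha=1/2$ gives $\beta_m\le\min(m/2,2)$. In this subsection we write $\gamma=2\beta_m/m\le1$.

**Lemma 2.** *Let $m\ge3$, $p,\alpha\in[0,1]$ and $c=2\alpha(1-\alpha)$. Then*
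$$p+(1-p)(1-\alpha)^m\le(1-c+cp^\gamma)^{m/2}.$$

*Proof.* Let $F(p)$ be the right side minus the left side. Then $F(1)=0$ and $F'(1)=\beta_mc-1+(1-\alpha)^m\le0$. Since $1-c=(1-\alpha)^2+\alpha^2$, we also have $F(0)\ge0$. Next,
$$F''(p)=\beta_mc\,p^{\gamma-2}(1-c+cp^\gamma)^{m/2-2}\big[(\beta_m-1)cp^\gamma-(1-\gamma)(1-c)\big].$$
The bracket is nondecreasing in $p$. So for some $p_0\in[0,1]$, $F$ is concave on $[0,p_0]$ and convex on $[p_0,1]$. On the second interval, $F$ lies above its tangent at $1$ and is nonnegative. On the first, $F\ge\min(F(0),F(p_0))\ge0$. ∎

**Theorem 1.** *For every $d$, every finitely supported probability measure $\mu$ on $\mathbb R^d$ and every real $m\ge3$, an RB grid satisfies*
$$E\,\nu(\mu)^m\le\Big(\sum_{x,y}\mu(x)\mu(y)k(x,y)\Big)^{\beta_m}.$$
*The exponent cannot be increased, even at the price of a dimension-independent constant factor.*

*Proof.* Fix the cuts in all coordinates but one. The event $\nu(\mu)\ge v$ says that some set of mass at least $v$, not split by the fixed cuts, has an uncut range in the remaining coordinate. By Lemma 1, switching this coordinate to Poisson cuts does not lower the probability of the event. We may therefore use Poisson cuts in all coordinates.

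List the gaps between consecutive coordinate values of the support, over all coordinates, and call their lengths $\ell_1,\dots,\ell_n$. Encode each point by the side of each gap on which it lies. Then $\mu$ lives on $\{0,1\}^n$ and $k(x,y)=\prod_{j:x_j\ne y_j}e^{-\ell_j}$. Gap $j$ is cut independently with probability $1-e^{-\ell_j}$. Two points share a bin when they agree on all cut gaps.

We show by induction on $n$ that every nonnegative measure satisfies
$$\big(E\,\nu(\mu)^m\big)^{2/m}\le Q(\mu):=\sum_{x,y}\mu(x)\mu(y)k(x,y)^\gamma.\tag{3}$$
For $n=0$ this is an equality. Otherwise, split $\mu$ by its last bit into measures $\mu_0,\mu_1$ on $\{0,1\}^{n-1}$, and put $p=e^{-\ell_n}$. Condition on the first $n-1$ gaps. Let $\nu_0,\nu_1,\nu_*$ be the largest bin masses of $\mu_0,\mu_1,\mu_0+\mu_1$. These maxima may occur in different bins, but always
$$\max(\nu_0,\nu_1)\le\nu_*\le\nu_0+\nu_1.$$
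Writing $\max(\nu_0,\nu_1)=(1-\alpha)\nu_*$, we get $\min(\nu_0,\nu_1)\ge\alpha\nu_*$. By Lemma 2, the conditional expectation of $\nu(\mu)^m$ is
$$\nu_*^m\big(p+(1-p)(1-\alpha)^m\big)\le\big(p^\gamma\nu_*^2+(1-p^\gamma)(\nu_0^2+\nu_1^2)\big)^{m/2}.$$
Minkowski's inequality in $L^{m/2}$ and the induction hypothesis now give
$$\big(E\,\nu(\mu)^m\big)^{2/m}\le p^\gamma Q(\mu_0+\mu_1)+(1-p^\gamma)\big(Q(\mu_0)+Q(\mu_1)\big)=Q(\mu).$$
This proves (3). Since $\gamma\le1$, Jensen's inequality gives the stated bound.

For sharpness, put masses $1-\alpha$ and $\alpha$ at $0$ and $\ell$ on the line. With $p=e^{-\ell}$, the moment is at least $1-(1-p)(1-(1-\alpha)^m)$, and the kernel average is $1-(1-p)2\alpha(1-\alpha)$. Any exponent above $\beta_m$ therefore fails for a suitable $\alpha$ and small $\ell$. Both sides are multiplicative under products of measures, so no constant factor repairs this. ∎

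### 3.3 The exponent

The next lemma provides the parameters at which the upper and lower bounds meet.

**Lemma 3.** *We have $2/3\le\rho<3/4$, and the infimum defining $\rho$ is attained at some $m\in(3,5)$. For this $m$ there is $\alpha\in(0,1)$ such that $c=2\alpha(1-\alpha)$ and $\theta=(1-\alpha)^m$ satisfy*
$$1-\theta+\theta\ln\theta=\rho c=c+\theta\ln(1-\alpha).\tag{4}$$

*Proof.* We have $1-\rho=\sup_m(\beta_m-1)/(m-1)$. This ratio is at most $1/3$, because $\beta_m\le\min(m/2,2)$. It equals $1/4$ at $m=3$ and is at most $1/4$ for $m\ge5$. At $m=4$ it exceeds $1/4$, since $a^2\ge a-1/4$ gives
$$2\beta_4=\inf_{0<a<1}(1/a+1+a+a^2)\ge3/4+2\sqrt2>7/2.$$
The formula for $\beta_m$ is an infimum of concave functions of $m>0$, so it is continuous. The supremum is therefore attained in $(3,5)$.

For $m>3$, the quotient defining $\beta_m$ equals $\frac m2\big(1-\frac{m-3}2\alpha+O(\alpha^2)\big)$ near $0$ and diverges at $1$. It thus has an interior minimizer. Each minimizer is a double zero of $1-(1-\alpha)^m-2\beta_m\alpha(1-\alpha)$. This function also vanishes at $0$ and has positive third derivative on $[0,1)$, so the minimizer is unique by Rolle's theorem.

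By the envelope theorem [7], $\beta_m$ is differentiable with $\beta_m'=-\theta\ln(1-\alpha)/c$. At the optimal $m$ we have $\beta_m'=(\beta_m-1)/(m-1)=1-\rho$, which is the second equality in (4). The first follows from $1-\theta+\theta\ln\theta=c\beta_m-cm(1-\rho)=c\rho$. ∎

From now on, $m,\alpha,c,\theta$ denote these constants. Numerical evaluation gives $m\approx3.54$, $\alpha\approx0.25$ and $\rho=0.7230\ldots$. The proofs do not use the numerical values.

## 4 Theoretical Analysis of SC_RB

Let $w_1,\dots,w_N>0$ be weights such that $S=\operatorname{diag}(\sqrt{w_i})$ satisfies $\|SWS\|\le1$. Put $\tau=\sum_iw_i$ and $Y_r=SB_rS$. We use two choices, $w_i=1/\|W\|$ and $w_i=1/D_i$. Both give $1\le\tau\le N$.

**Lemma 4.** $\;E\|Y_r\|^m\le\tau^{\rho(m-1)}$ *and* $\|EY_r^2\|\le\sqrt\tau$.

*Proof.* The matrix $Y_r$ has one rank-one block per bin, so $\|Y_r\|=\tau\,\nu(w/\tau)$. Since $w^TWw\le\tau$, Theorem 1 gives $E\|Y_r\|^m\le\tau^{m-\beta_m}=\tau^{\rho(m-1)}$.

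For a unit vector $v$, put $y_i=|v_i|\sqrt{w_i}$, $G_{il}=\sqrt{y_iy_lW_{il}}$ and $H_{ij}=\sqrt{y_iw_jW_{ij}}$. By (1),
$$v^T(EY_r^2)v\le\operatorname{tr}(GHH^T)\le\|G\|_F\|H\|_F^2=(y^TWy)^{1/2}\,y^TWw\le\sqrt\tau.\qquad∎$$

We also use the matrix Bernstein inequality [15, Theorem 1.4]. Suppose that $R$ i.i.d. centered symmetric $N\times N$ matrices have norm at most $T$, and that their expected square has norm at most $V$. Then their average has norm at least $t$ with probability at most $2N\exp\big(-\frac{Rt^2/2}{V+Tt/3}\big)$.

**Theorem 2.** *Take any $N$ points in any dimension, and let $\epsilon,\delta\in(0,1)$. Put $\Lambda=\ln(8N/\delta)$, $\Delta=\max_iD_i/\min_iD_i$ and $F=C\epsilon^{-2}\delta^{-1/2}\Lambda^{3/2}$, where $C$ is a large absolute constant. Each of the following holds with probability at least $1-\delta$.*

*(a) If $R\ge F\,(N/\|W\|)^\rho$, then $\|\hat W-W\|\le\epsilon\|W\|$.*

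*(b) If $R\ge F\,(\sum_i1/D_i)^\rho$, then $\|D^{-1/2}(\hat W-W)D^{-1/2}\|\le\epsilon$.*

*(c) If $R\ge F\Delta^{3/2}(\sum_i1/D_i)^\rho$, then $\|\hat L-L\|\le4\epsilon$. Consequently, for every $K$,*
$$\operatorname{tr}(\hat U^TL\hat U)\le\operatorname{tr}(U^{*T}LU^*)+8K\epsilon.$$

*Proof.* Use $w_i=1/\|W\|$ in (a), and $w_i=1/D_i$ in (b) and (c). In (a) and (b), read $\Delta$ as $1$ below. The hypothesis gives $\Delta\sqrt\tau\le\epsilon^2R/(18\Lambda)$.

Put $T=\epsilon R/(3\Delta\Lambda)$ and $Y_r'=Y_r\mathbb 1[\|Y_r\|\le T]$. By Lemma 4, Markov's inequality and $m>3$,
$$P(Y_r'\ne Y_r\text{ for some }r)\le\Big(\frac{\tau^\rho}R\Big)^{m-1}\Big(\frac{3\Delta\Lambda}\epsilon\Big)^m\le\frac\delta2.$$
Since $0\preceq Y_r-Y_r'\preceq Y_r^2/T$, truncation moves the mean by at most $\sqrt\tau/T\le\epsilon/2$ in norm. Apply Bernstein's inequality to $Y_r'-EY_r'$ with $V=\sqrt\tau$ and $t=\epsilon/2$. The failure probability is at most $2Ne^{-\Lambda}=\delta/4$. Hence $\|S(\hat W-W)S\|\le\epsilon$, which proves (a) and (b).

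For (c), fix $i$ and let $\zeta_r$ be the number of points in the bin of $x_i$ in grid $r$, divided by $D_i$. Then $E\zeta_r=1$, and the average of the $\zeta_r$ is $\hat D_i/D_i$. By (1) and Cauchy–Schwarz,
$$E\zeta_r^2=D_i^{-2}\sum_{j,l}\sqrt{W_{ij}W_{il}}\sqrt{W_{jl}}\le D_i^{-1}\Big(\sum_jD_j\Big)^{1/2}\le\Delta\sqrt\tau.$$
Moreover, $\|Y_r\|\le T$ implies $\zeta_r\le\Delta T$. Repeat the argument above for the scalars $\zeta_r$, truncated at $\Delta T$, and take a union bound over $i$. At a further cost of $\delta/4$ in probability, $|\hat D_i/D_i-1|\le\epsilon$ for all $i$.

Thus $\Gamma=(\hat DD^{-1})^{1/2}$ satisfies $\|\Gamma-I\|\le\epsilon$. Since $S\hat WS=\Gamma(I-\hat L)\Gamma$ and $\|I-\hat L\|=1$, we obtain $\|\hat L-L\|\le\epsilon+2\epsilon+\epsilon^2\le4\epsilon$. The trace bound follows from the optimality of $\hat U$ for $\hat L$. ∎

Some condition on the degrees is needed in (c). Take $N-1$ coincident points and one point $x_i$ at kernel value $1/(N-1)$ from them. Then $L_{ii}=1/2$, while $\hat L_{ii}=0$ with probability at least $1-R/(N-1)$.

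## 5 Hard Datasets

We now show that $\rho$ cannot be lowered, even when the degrees are nearly equal and the clusters are clear. One unusually coarse grid will place many more than $R$ points in a single bin, and these points become a spurious cluster. Small sets of low conductance mislead SC in a similar way on sparse random graphs [19]. All asymptotic notation in this section refers to $R\to\infty$.

### 5.1 Failure of SC_RB below the exponent

**Theorem 3.** *For every sufficiently large $R$, there is a set of $N$ distinct points in dimension $O(\log^4N)$, with $R=\Theta(N^\rho/\log^2N)$, that has the following properties for $K=2$. The set consists of two clusters, and every point has one twin in the other cluster.*

*(a) $\Delta=1+o(1)$. The eigenvalues of $L$ are $0$, $0.1$, and otherwise at least $1/2-o(1)$. Exact SC recovers the two clusters.*

*(b) With probability $1-o(1)$, the second smallest eigenvalue $\hat\lambda_2$ of $\hat L$ is $o(1)$, and $\|\hat W\|/\|W\|=\Omega(\log N)$. In particular, $\|\hat L-L\|\ge0.1-o(1)$.*

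*(c) With probability $1-o(1)$, twins have identical rows in every optimal $\hat U$, and*
$$\operatorname{tr}(\hat U^TL\hat U)\ge\operatorname{tr}(U^{*T}LU^*)+0.4-o(1).$$
*Any rounding that gives equal labels to equal rows then misclassifies exactly half of the points.*

*Proof.* **The dataset.** Put
$$n=\lceil(R\ln^2R)^{1/\rho}\rceil,\quad s=\frac{\ln n}c,\quad q=\lceil s^4\rceil,\quad\ell=\frac sq,\quad J=\Big\lfloor\theta s+\frac{\ln s}{|\ln(1-\alpha)|}\Big\rfloor.$$
Then $n^\rho=\Theta(Rs^2)$, and (4) gives $n(1-\alpha)^J=\Theta(n^\rho/s)=\Theta(Rs)$.

Draw $y_1,\dots,y_n\in\{0,\ell\}^q$ with independent coordinates, each equal to $\ell$ with probability $\alpha$. With probability $1-o(1)$, the following two properties hold.

- All distances $\|y_i-y_j\|_1$ with $i\ne j$ are within $s^{-1/4}$ of their mean $\ln n$. By Hoeffding's inequality, each pair fails with probability at most $2e^{-2s^{3/2}}=o(n^{-2})$.
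- For every set of $J$ coordinates, the number of $y_i$ that vanish on it is within a factor 2 of $n(1-\alpha)^J$. Each set fails with probability $e^{-\Omega(Rs)}$ by Chernoff's bound, and there are $e^{O(s\ln s)}$ sets.

Fix such points. The dataset consists of the $N=2n$ points $(y_i,0)$ and $(y_i,\ln19)$. The last coordinate gives the cluster, and the two points with the same $y_i$ are twins.

**Part (a).** We have
$$W=W_0\otimes\begin{pmatrix}1&1/19\\1/19&1\end{pmatrix},$$
where $W_0-I-\mathbf 1\mathbf 1^T/n$ has absolute row sums $o(1)$. All degrees are therefore $40/19+o(1)$. After normalization, the first factor has one eigenvalue $1$ and all others $1/2+o(1)$. The second factor has eigenvalues $1$ and $0.9$. The bottom eigenvectors of $L$ are $D^{1/2}\mathbf 1$ and $D^{1/2}\chi$, where $\chi$ is the $\pm1$ cluster vector. The normalized rows of $U^*$ thus take one value on each cluster, and the two values differ.

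**Part (b).** Call a grid *coarse* if it cuts $[0,\ell]$ in exactly $J$ of the first $q$ coordinates. Let $\psi(x)=1-x+x\ln x$. Since $J^2/q\to0$ and $J\ell\to0$, Stirling's formula shows that a grid is coarse with probability
$$\pi=\binom qJ(e^\ell-1)^Je^{-s}=(1+o(1))\frac{s^Je^{-s}}{J!}=\Theta\big(s^{-1/2}e^{-s\psi(J/s)}\big).$$
By (4) and $\psi'(\theta)=m\ln(1-\alpha)$, Taylor expansion gives $s\psi(J/s)=\rho\ln n-m\ln s+O(1)$. Hence $R\pi=\Theta(s^{m-5/2})\to\infty$, while $\pi\to0$. So some grid is coarse with probability $1-o(1)$.

Condition on the index and the value of the first coarse grid. Let $A$ be the set of data points in the bin of the origin in that grid. By the choice of the dataset, $|A|=\Theta(Rs)$. That grid alone gives $\mathbf 1_A^T\hat W\mathbf 1_A\ge|A|^2/R$, so $\|\hat W\|=\Omega(s)$, whereas $\|W\|=O(1)$.

The same grid contributes nothing to $\mathbf 1_A^T\hat W\mathbf 1_{A^c}$. Every other grid has conditional density at most $1/(1-\pi)\le2$ with respect to its original law. The conditional mean of $\mathbf 1_A^T\hat W\mathbf 1_{A^c}$ is therefore $O(|A|)$. By Markov's inequality, this quantity is at most $\sqrt s\,|A|$ with probability $1-o(1)$. Now $\hat\lambda_2$ is at most the normalized cut value of $A$, and all $\hat D_i\ge1$. Thus
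$$\hat\lambda_2\le\sqrt s\,|A|\Big(\frac R{|A|^2}+\frac1{N-|A|}\Big)=o(1).$$
Weyl's inequality gives the bound on $\|\hat L-L\|$.

**Part (c).** Let $B_r^0$ be the collision matrix of $y_1,\dots,y_n$ in grid $r$. Let $\eta_r=1$ if that grid leaves $[0,\ln19]$ uncut in the last coordinate, and $\eta_r=0$ otherwise. Then
$$\hat W=\begin{pmatrix}V&P\\P&V\end{pmatrix},\qquad V=\frac1R\sum_rB_r^0,\qquad P=\frac1R\sum_r\eta_rB_r^0.$$
Twins have equal degrees, given by $z=(V+P)\mathbf 1$. Put $Z=\operatorname{diag}(z)$.

Lemma 4 with $w_i=1/\|W\|$ gives $\|EB_r^2\|=O(\sqrt N)$. Hence $E\|(\hat W-W)\mathbf 1\|^2=O(N^{3/2}/R)=o(N)$. So with probability $1-o(1)$ we have $\|z\|^2=O(n)$, the diagonal entries $\frac1R\sum_r\eta_r$ of $P$ are at least $1/20$, and $\hat\lambda_2=o(1)$. We work on this event.

The matrix $\hat L$ commutes with the exchange of twins, so it splits into an even part and an odd part. Let $\mathcal E(f)=f^T(Z-V-P)f\ge0$. The Rayleigh quotients of the two parts are, respectively,
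$$\frac{\mathcal E(f)}{f^TZf}\qquad\text{and}\qquad\frac{\mathcal E(f)+2f^TPf}{f^TZf}.$$
Let $\lambda_-$ be the least odd eigenvalue. Since $V-P$ has nonnegative entries, $\lambda_-$ is attained by a nonzero $f\ge0$. For this vector, $f^TPf\ge\|f\|^2/20$.

Put $g=f-(z^Tf/z^T\mathbf 1)\mathbf 1$. Then $z^Tg=0$ and $\mathcal E(g)=\mathcal E(f)$. Using $z^T\mathbf 1\ge n$, we also have
$$f^TZf=g^TZg+\frac{(z^Tf)^2}{z^T\mathbf 1}\le g^TZg+\frac{\|z\|^2\|f\|^2}n.$$
Therefore
$$\mathcal E(g)\le\lambda_-\,g^TZg+\Big(\lambda_-\frac{\|z\|^2}n-\frac1{10}\Big)\|f\|^2.$$

Suppose that $\lambda_-\le\hat\lambda_2$. Then the last term is negative, so $g\ne0$ and its even Rayleigh quotient is below $\lambda_-$. Together with the constant vector, this gives two even eigenvalues below $\lambda_-$. Hence $\hat\lambda_2<\lambda_-$, a contradiction.

So $\lambda_->\hat\lambda_2$, and both columns of every optimal $\hat U$ are even. In particular, they are orthogonal to $D^{1/2}\chi$. By part (a), $\operatorname{tr}(\hat U^TL\hat U)\ge1/2-o(1)$, whereas the optimum is $0.1$. ∎

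**Comparison with the rate in [17].** Theorem 2 of [17] bounds the expected suboptimality of a kernel $K$-means objective $f(U,\mathcal M)$ by $\|\mathcal M^*\|_F^2/(\kappa(R-O(1)))$. In that normalization, $\min_{\mathcal M}f(U,\mathcal M)=(\operatorname{tr}(U^TLU)-K)/(2N)$ and $\|\mathcal M^*\|_F^2\le K$. The expected excess trace would thus be $O(NK/(\kappa R))$. On our dataset,
$$\kappa\ge(E\nu^2)^{-1/2}\ge N\Big(\sum_iD_i\Big)^{-1/2}=\Omega(\sqrt N),$$
so this would be $o(1)$. By Theorem 3(c), the bound fails for the embedding that SC_RB computes.

### 5.2 Effects of changing the partition

Other random partitions, such as the Mondrian partition [2], also have the Laplace kernel as their collision probability. We show that none has a smaller exponent in operator norm. In high dimension, the kernel forces a bin to behave like an RB bin.

**Theorem 4.** *For every sufficiently large $R$ there is $d_0$ with the following property. Let $d\ge d_0$, and form $\hat W$ from $R$ independent copies of any random partition of $\mathbb R^d$ with collision probability $k$. Then Theorem 3(b) holds for some $\ell_1$-isometric copy of the dataset of Theorem 3.*

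*Proof.* The dataset and the origin are vertices of a box with $h=q+1$ side lengths $\ell_1,\dots,\ell_h$. Identify the vertices with subsets of $[h]$, so that the origin is $\emptyset$. Write $p_I=\exp(-\sum_{j\in I}\ell_j)$, and write $x\sim y$ when $x$ and $y$ share a bin.

Take a large integer $M$, put $d_0=hM$, and consider $\mathcal C=\prod_j\{0,\ell_j\}^M\subset\mathbb R^d$. An *$I$-flip* of $z\in\mathcal C$ changes one uniformly chosen coordinate in each block $j\in I$. Let $g_I(z)$ be the fraction of $I$-flips of $z$ that lie in the bin of $z$. Its mean is $p_I$. Two independent $I$-flips change disjoint coordinates except with probability at most $h/M$, so they collide with probability at most $p_I^2+h/M$. This probability bounds $Eg_I(z)^2$. Hence $\operatorname{Var}g_I(z)\le h/M$.

Embed the vertices of the box isometrically by choosing a uniform point of $\mathcal C$ as the origin and one uniform coordinate in each block. Say that a vertex $z$ lies *between* $x$ and $y$ if the sets $I$ and $I'$ on which $x$ and $y$ differ from $z$ are disjoint. In that case, given the image of $z$, the images of $x$ and $y$ are independent $I$- and $I'$-flips. By Cauchy–Schwarz,
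$$P(x\sim z\sim y)=E[g_Ig_{I'}]\ge p_Ip_{I'}-h/M=P(x\sim y)-h/M.$$
Thus $P(x\sim y\not\sim z)\le h/M$. Sum over all triples and fix an embedding that is at least as good as the average. Except with probability $8^hh/M$, every bin is then closed under betweenness on the vertices.

On this event, the bin of $\emptyset$ is closed under subsets and unions. It therefore equals $\{I:I\cap T=\emptyset\}$, where $T=\{j:\{j\}\not\sim\emptyset\}$. It follows that $|P(I\cap T=\emptyset)-p_I|\le8^hh/M$ for every $I$. By inclusion–exclusion, the law of $T$ tends to that of the set of sides cut by an RB grid as $M\to\infty$, uniformly over the random partition.

Choose $M$ so that the two laws of the origin's bin on the vertices are within $R^{-2}$ in total variation. The proof of Theorem 3(b) uses only this law, the pairwise collision probabilities and the independence of the $R$ partitions. It therefore applies here as well. ∎

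## 6 Conclusion

For the Laplace kernel, the worst-case number of independent RB grids needed for relative operator-norm approximation is $\tilde\Theta(N^\rho)$ with $\rho=0.7230\ldots$, at fixed accuracy and confidence. The same exponent governs SC_RB on data with comparable degrees, for a fixed number of clusters in the upper bound and already for two clusters in the lower bound. Its feature matrix then needs $\tilde\Theta(N^{1+\rho})$ nonzeros, which is less than quadratic but far from linear. The exponent marks the point at which one grid in $R$ can hold a bin heavy enough to outweigh all the others.

These results are asymptotic and worst-case, so they do not conflict with the experiments in [17]. The dimension in Theorem 4 is much larger than in Theorem 3, and we have not optimized either. The lower bounds do not cover dependent grids or methods that alter the bins after seeing the data.
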